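# Least-Squares Neural Network (LSNN) Method with the Discrete Divergence Operator: Locking of Shock Speeds and Non-Entropy Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LSNN method of Cai, Chen and Liu solves a scalar conservation law by minimizing a discrete space-time divergence over ReLU networks, with no entropy penalty. We study its limit in one space dimension as a uniform integration mesh is refined. The architecture, the quadrature rule, the mesh ratio $\lambda$ and a bound on the values of the network are fixed; the weights are otherwise free. For every strictly convex flux, a jump of speed $s\neq0$ can be captured with bounded loss only if $\lambda s$ is rational. More precisely, the number of temporal quadrature steps in which the jump crosses a cell must have a denominator bounded in terms of the network size. For one hidden layer and an even number of sub-intervals per edge, this bound has the optimal order.

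For these even rules, the restriction makes global minimizers violate the entropy condition. For the flux $u^4/4$ we give a Riemann problem whose solution is one shock, but whose minimizers all converge to a non-entropy solution with relative $L^2$ error about $100\%$. This holds at every depth and every width of at least six. For Burgers' equation and almost every shock datum, all limits of minimizers contain an expansion shock once the width and the bound on the values are large enough.

## 1. Introduction

A ReLU network can approximate a straight jump arbitrarily well with two neurons, wherever the jump lies. The least-squares neural network (LSNN) method [1, 2] uses this fact to solve nonlinear hyperbolic conservation laws with few parameters. In [1], the space-time divergence is replaced on each cell of an integration mesh by the net flux per unit volume. The flux through each edge is computed by a composite midpoint or trapezoidal rule.

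The analysis in [1] bounds the residual and the quadrature error. The experiments use networks as small as 2-10-10-1, a fine mesh, and two to six sub-intervals per edge, and they recover entropy solutions without any entropy penalty. The natural improvement would be a convergence theorem: as the integration mesh is refined, the error should fall to the level of the best approximation by the network. Since weak solutions are not unique, one might expect this only for a suitable choice of minimizers.

We show that it can fail for every choice. We work in one space dimension with a strictly convex flux. The mesh size $h$ tends to zero, while the architecture, a bound on the network's values, the mesh ratio $\lambda$ and the number $\hat n$ of sub-intervals per time step stay fixed.

The cause of the failure is arithmetic. If the networks are affine away from $P$ lines and have bounded loss, every moving jump of their limit has a speed $s$ for which $\hat n/(\lambda s)$ is rational with denominator at most $3P+2$ (Theorem 4.1). We call this *locking*. For even rules, which include all those tested in [1], we construct matching exact discrete shocks (Theorem 4.3). With one hidden layer of $N$ neurons, the worst-case resolution in speed, away from speed zero, is then of order exactly $1/(\hat nN)$ (Corollary 4.5).

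A shock with a forbidden speed can be replaced by several jumps with permitted speeds, some of which violate the entropy condition. For even rules, we prove that minimization produces entropy violations for both convex fluxes tested in [1].

- For $f(u)=u^4/4$ and rational $\lambda$, there are explicit shock data for which all minimizers converge to one and the same wrong weak solution, for every sufficiently large architecture and bound on the values (Theorem 5.2, Example 5.3). For Baire-generic data in an open set, a wrong limit is approached along a sequence of widths tending to infinity (Corollary 5.4).
- For Burgers' equation with $\lambda s$ irrational and not a Liouville number, every limit of minimizers contains an expansion shock, if the width and the bound on the values are large enough (Theorem 5.5).

Several obstructions to least-squares methods for conservation laws are known. De Sterck et al. [3] studied the difficulties of least-squares finite elements for Burgers' equation. Chaumet and Giesselmann [4] showed that natural continuous approximations of a shock have a large strong residual. Esteve-Yagüe, Tsai and Osher [5] proved, for a stationary transonic problem, that minimizing sequences of the strong residual have a wrong limit. These obstructions concern the strong residual, which the discrete divergence operator was designed to avoid. Error bounds are available for losses that contain entropy inequalities [6, 7].

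The closest work on control-volume losses is by Patel et al. [8]. They observed that a network initialized at an expansion shock stays there unless an entropy penalty is added. Oubarka et al. [9] point out that edge quadrature may smear fast shocks. Neither observation excludes the entropy solution as a limit of global minimizers. For finite difference schemes, discrete shock profiles go back to Jennings [10], and their sensitivity to rational speeds is studied in [11], following a remark of Serre. Non-entropy limits of non-monotone schemes appear in [12]. The obstruction found here has a different source, namely the bounded number of affine pieces of the trial function.

Section 2 formulates the problem, and Section 3 describes the method and its limits. Section 4 states the locking theorem and the matching construction. Section 5 treats the two Riemann problems, and Section 6 discusses the scope of the results. Three longer proofs are in the Appendix.

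## 2. Problem Formulation

Let $\Omega=(-1,1)\times(0,T)$, and let $\Gamma_-$ consist of its bottom and its two lateral sides. Let $f\in C^2(\mathbb R)$ have a strictly increasing derivative, and put $\mathbf f(u)=(f(u),u)$. We consider
$$
\operatorname{div}\mathbf f(u)=u_t+f(u)_x=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-, \tag{2.1}
$$
where $g=u_L$ for $x<0$ and $g=u_R$ for $x>0$. This is the setting of the Riemann shock tests in [1].

A jump from $u_-$ on the left to $u_+$ on the right, moving with speed $s$, is a weak solution if it satisfies the Rankine–Hugoniot condition
$$
f(u_+)-f(u_-)=s\,(u_+-u_-). \tag{2.2}
$$
It satisfies the entropy condition if $u_->u_+$, and it is an *expansion shock* otherwise. We call $(u_L,u_R)$ a *shock datum* if $u_L>u_R$ and its speed $s$ satisfies $|s|T<1$. The entropy solution $u$ is then the single jump along $x=st$.

A *fan* with states $u_0,\dots,u_n$ and speeds $-1/T<s_1<\dots<s_n<1/T$ is the piecewise constant function that jumps from $u_{i-1}$ to $u_i$ along $x=s_it$, each jump satisfying (2.2). It is a weak solution with datum $(u_0,u_n)$.

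Let $\mathcal A(P)$ be the set of functions, not necessarily continuous, that are affine on each component of the complement in $\Omega$ of at most $P$ lines. For $w\in\mathcal A(P)$ whose distributional divergence $\operatorname{div}\mathbf f(w)$ lies in $L^2(\Omega)$, put
$$
\mathcal L_*(w;g)=\|\operatorname{div}\mathbf f(w)\|_{0,\Omega}^2+\|(\mathbf f(w)-\mathbf f(g))\cdot\mathbf n\|_{0,\Gamma_-}^2 ,
$$
where $\|\cdot\|_{0,S}$ is the $L^2(S)$ norm. Such a $w$ satisfies (2.2) at its jumps and has no jump across a horizontal line.

## 3. Least-Squares Neural Network Method

Let $\mathcal M=\mathcal M(L,N,B)$ be the set of ReLU networks $v(x,t)$ with $L$ hidden layers of $N$ neurons and with $|v|\le B$ on $\bar\Omega$. Each layer cuts each existing convex piece along at most $N$ lines, into at most $(N+1)^2$ pieces. Hence
$$
\mathcal M\subset\mathcal A(P),\qquad P=N\sum_{k=0}^{L-1}(N+1)^{2k}\le (N+1)^{2L}. \tag{3.1}
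$$
In particular, $P=N$ when $L=1$. Also $\mathcal M(1,N,B)\subset\mathcal M(L,N,B)$, because $v+B$ passes unchanged through a ReLU.

Fix $\lambda>0$ with $T/\lambda$ rational. Let $\mathcal T$ be the uniform partition of $\Omega$ into cells of size $h\times\delta$, where $\delta=\lambda h$ and both $1/h$ and $T/\delta$ are integers. Divide each horizontal edge into $\hat m$ sub-intervals of length $\hat h=h/\hat m$, and each vertical edge into $\hat n$ sub-intervals of length $\hat\delta=\delta/\hat n$.

Let $Q$ be the composite midpoint rule or the composite trapezoidal rule on these sub-intervals. Its evaluation points are called *nodes*. The rule is fixed as $h\to0$, and it is called *even* if $\hat m=\hat n$ is even. The discrete divergence operator and the discrete functional of [1] are
$$
\operatorname{div}_{\mathcal T}\mathbf f(v)\big|_K=\frac1{|K|}\,Q_{\partial K}\big(\mathbf f(v)\cdot\mathbf n\big),\qquad K\in\mathcal T,
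$$
$$
\mathcal L_h(v;g)=\|\operatorname{div}_{\mathcal T}\mathbf f(v)\|_{0,\Omega}^2+\alpha\sum_{E\subset\Gamma_-}|E|\,(v-g)^2(\mathbf z_E). \tag{3.2}
$$
Here $\alpha>0$ is fixed and $\mathbf z_E$ is the midpoint of the boundary edge $E$. We read the symbol $\mathcal Q^2$ in [1] as the quadrature of the square, as is needed for the functional to approximate squared $L^2$ norms.

A family $v_h\in\mathcal M$ is *minimizing* if $\mathcal L_h(v_h;g)-\inf_{\mathcal M}\mathcal L_h(\cdot\,;g)\to0$ as $h\to0$. This includes exact global minimizers when they exist. Comparison with $v=0$ shows that a minimizing family has bounded loss.

The next lemma is a version of the Lax–Wendroff theorem [13].

**Lemma 3.1.** *Let $v_h\in\mathcal M$ have bounded loss as $h\to0$. Then a subsequence converges in $L^2(\Omega)$. Every such limit $w$ belongs to $\mathcal A(P)$ and satisfies*
$$
\mathcal L_*(w;g)\le C\limsup_{h\to0}\mathcal L_h(v_h;g),
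$$
*where $C$ depends only on $f$, $B$ and $\alpha$.*

*Proof.* Pass to a subsequence along which the lines of $v_h$ that meet $\bar\Omega$ converge. Let $U$ be a component of the complement of the limit lines. On each compact convex subset of $U$, the function $v_h$ is eventually affine, and it is bounded by $B$. Along a further subsequence these affine functions converge. Thus $v_h\to w\in\mathcal A(P)$, locally uniformly away from the limit lines and in $L^2(\Omega)$.

In the same way, we may assume that $v_h|_{\Gamma_-}$ converges to some $w_\Gamma$, locally uniformly away from finitely many points. We may also assume that $r_h=\operatorname{div}_{\mathcal T}\mathbf f(v_h)$ converges weakly in $L^2(\Omega)$ to some $r$.

Let $\varphi\in C^2(\bar\Omega)$ vanish near $t=T$. Multiply $|K|\,r_h|_K$ by the value of $\varphi$ at the center of $K$, and sum by parts. The interior edges within distance $\varepsilon$ of the limit lines contribute $O(\varepsilon+h)$. Letting $h\to0$ and then $\varepsilon\to0$ gives
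$$
\int_\Omega r\varphi=-\int_\Omega\mathbf f(w)\cdot\nabla\varphi+\int_{\Gamma_-}\mathbf f(w_\Gamma)\cdot\mathbf n\,\varphi .
$$
Hence $\operatorname{div}\mathbf f(w)=r$, and $\mathbf f(w)\cdot\mathbf n=\mathbf f(w_\Gamma)\cdot\mathbf n$ on $\Gamma_-$. The boundary sum in (3.2) tends to $\|w_\Gamma-g\|_{0,\Gamma_-}^2$. The estimate follows from weak lower semicontinuity and the Lipschitz continuity of $f$ on $[-B,B]$. $\square$

Here and below we assume $B\ge\max\{|u_L|,|u_R|\}$.

**Remark 3.2.** The bound $B$ removes a cruder failure. Consider the midpoint rule, or the trapezoidal rule with $\hat m\ge2$, and let $x_*$ be the smallest positive abscissa of a node. Take a stationary ramp from $u_L$ at $x=0$ to $u_R$ at $x=x_*/2$, and add
$$
\frac{T\,(f(u_L)-f(u_R))}{\hat h}\,\Big(1-\Big|\frac{x-x_*}{\varepsilon}+\frac tT-1\Big|\Big)_+ .
$$
For small $\varepsilon$, this term is seen only by the nodes at $x=x_*$, where its growth exactly absorbs the flux imbalance. The resulting five-neuron network has zero loss for every Riemann datum, although its jump does not move.

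## 4. Discrete Divergence Operator

### 4.1. Locking of shock speeds

For $s\ne0$ put
$$
\theta(s)=\frac{h}{s\hat\delta}=\frac{\hat n}{\lambda s}.
$$
Up to sign, this is the number of temporal sub-intervals in which a jump of speed $s$ crosses one cell. Define
$$
\Sigma_P=\{0\}\cup\{s\neq0:\ \theta(s)\text{ is rational with denominator at most }3P+2\}.
$$

**Theorem 4.1.** *Let $v_h\in\mathcal M$ have bounded loss and converge to $w$ in $L^2(\Omega)$ along a sequence $h\to0$. Then the speed of every jump of $w$ belongs to $\Sigma_P$, with $P$ as in (3.1).*

The proof is in the Appendix. It makes no assumption on the width, shape or monotonicity of the transition layers of $v_h$.

**Corollary 4.2.** *Let $u$ be the entropy solution for a shock datum with $\lambda s$ irrational. For all $L$, $N$ and $B$, if $v_h\in\mathcal M$ and $v_h\to u$ in $L^2(\Omega)$, then $\mathcal L_h(v_h;g)\to\infty$. In particular, every minimizing family satisfies $\liminf_{h\to0}\|v_h-u\|_{0,\Omega}>0$.*

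*Proof.* Otherwise, Theorem 4.1 applied to a subsequence gives $s\in\Sigma_P$. $\square$

For $N\ge2$, the solution $u$ lies in the $L^2$ closure of $\mathcal M$. So the error cannot be bounded by a multiple of the best $L^2$ approximation error plus a term that vanishes with $h$.

### 4.2. Exact discrete shocks

**Theorem 4.3.** *Let the rule be even, and let $u_-\ne u_+$ satisfy (2.2) with $s\ne0$. Assume one of the following:*

1. *$|\theta(s)|=k/D$ for positive integers $k$ and $D$, with $k$ odd;*
2. *$|\lambda s|\in\{1/2,1\}$.*

*Then for every $h$ there is a continuous piecewise linear function $V$, equal to $u_\pm$ for $\pm y\ge 2(1+|\lambda s|)h$, such that*
$$
\operatorname{div}_{\mathcal T}\mathbf f\big(V(x-st)\big)=0
$$
*on every cell of the mesh extended to the plane. In case 1, $V$ has at most $20D\max\{1,1/|\lambda s|\}$ break points, and $|V|\le(4+|\lambda s|)\max|u_\pm|$. In case 2, $V$ has two break points, and $|V|\le\max|u_\pm|$.*

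This proof is also in the Appendix. We call the speeds covered by Theorem 4.3 *constructible*. They are dense in $\mathbb R$, and they are nonzero rationals when $\lambda$ is rational.

**Lemma 4.4.** *Let the rule be even, and let a fan have states $u_0,\dots,u_n$ and constructible speeds. Let $N^*$ be the sum of the break point bounds that Theorem 4.3 gives for its jumps, and let $B^*$ be the largest of the corresponding bounds on $|V|$. If $N\ge N^*$ and $B\ge B^*$, then*
$$
\inf_{\mathcal M}\mathcal L_h(\cdot\,;g)\le\alpha(1+T)\big(|u_L-u_0|^2+|u_R-u_n|^2\big)+O(h),
$$
*uniformly for bounded data.*

*Proof.* Let $V_i$ be the profile of the $i$th jump, and put
$$
v=u_0+\sum_{i=1}^n\big(V_i(x-iJh-s_it)-u_{i-1}\big).
$$
This is a network with one hidden layer and one neuron per break point. The speeds increase with $i$. So for a large fixed integer $J$, no closed cell meets two transition layers. Hence the discrete divergence vanishes and $|v|\le B^*$. For small $h$, the boundary values of $v$ are those of the fan, except on a part of the bottom of length $O(h)$. $\square$

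### 4.3. Resolution in speed

Call a speed *attainable with $N$ neurons* if, for some $B$, it is the speed of a jump in a limit of networks in $\mathcal M(1,N,B)$ with bounded loss.

**Corollary 4.5.** *Let the rule be even, and let $I\subset f'(\mathbb R)\setminus\{0\}$ be a nondegenerate compact interval. For all large $N$, the largest distance from a point of $I$ to the set of attainable speeds lies between $c/(\hat nN)$ and $C/(\hat nN)$. The constants $c,C>0$ do not depend on $\hat n$ or $N$.*

*Proof.* Near $I$ we have $|ds/d\theta|\asymp1/\hat n$. Each speed in $f'(\mathbb R)$ satisfies (2.2) for some pair of distinct states. Take $D=\lfloor c_1N\rfloor$ with $c_1>0$ small. By Theorem 4.3, all speeds near $I$ with $|\theta|=k/D$ and $k$ odd are attainable. This gives the upper bound.

The middle third of $\theta(I)$ contains a fraction with denominator at most $D_0$, where $D_0$ depends only on $I$ and $\lambda$. Every other fraction with denominator at most $3N+2$ is at distance at least $1/(D_0(3N+2))$ from it. Theorem 4.1 now gives the lower bound. $\square$

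**Remark 4.6.** The one-dimensional shocks with convex flux computed in [1] have $\lambda=1$ and $s=1/2$ or $s=1/4$. In each case $\theta(s)$ is an integer, so Theorem 4.1 places no restriction on those tests.

## 5. Riemann Problems

Throughout this section the rule is even.

### 5.1. Riemann problem with $f(u)=\frac14u^4$

For distinct states $u$ and $y$, condition (2.2) reads
$$
p_s(u,y):=y^3+uy^2+u^2y+u^3-4s=0 .
$$
This polynomial is symmetric in $u,y$ and strictly increasing in each real variable. So it has exactly one real root $y=\iota_s(u)$, and $\iota_s$ is an involution of $\mathbb R$. Note that $\iota_0(u)=-u$.

**Lemma 5.1.** *Let $u_0\in\mathbb R$ be transcendental. Let $s_1,\dots,s_n$, with $n\ge1$, be nonzero rationals such that $s_i\ne s_{i+1}$, and put $u_i=\iota_{s_i}(u_{i-1})$. Then $u_n\notin\mathbb Q(u_0,\dots,u_{n-1})$. In particular, $u_n\ne\pm u_0$.*

The proof is in the Appendix. Freeness theorems of this kind for other algebraic functions are due to White [14] and Cohen [15].

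**Theorem 5.2.** *Let $f(u)=u^4/4$, let $\lambda$ be rational, and let the rule be even. Let $w^*$ be a fan with constructible speeds and states $u_0,\dots,u_n$, where $u_0$ is transcendental. Fix any $L\ge1$, $N\ge N^*$ and $B\ge B^*$, with $N^*$ and $B^*$ as in Lemma 4.4.*

*Then for every $\varepsilon>0$ there is $\eta>0$ such that every $v\in\mathcal M$ with*
$$
h<\eta,\qquad |u_L-u_0|+|u_R-u_n|<\eta,\qquad \mathcal L_h(v;g)\le\inf_{\mathcal M}\mathcal L_h(\cdot\,;g)+\eta
$$
*satisfies $\|v-w^*\|_{0,\Omega}<\varepsilon$. In particular, for the datum $(u_0,u_n)$, every minimizing family converges to $w^*$.*

*Proof.* Let $g^*$ be the boundary datum of $w^*$. If the assertion fails, Lemma 4.4 gives a sequence $h\to0$ and networks $v_h$ with $\mathcal L_h(v_h;g^*)\to0$ and $\|v_h-w^*\|_{0,\Omega}\ge\varepsilon$. By Lemma 3.1 and Theorem 4.1, a subsequence converges to some $w\in\mathcal A(P)$ with $\mathcal L_*(w;g^*)=0$, all of whose jump speeds are rational. An affine solution of $w_t+w^3w_x=0$ is constant, so $w$ is piecewise constant. We reach a contradiction by showing that $w=w^*$.

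Let $O$ be the orbit of $u_0$ under the group generated by the maps $\iota_s$ with $s\in\mathbb Q\setminus\{0\}$. All elements of $O$ are transcendental. Join $y$ to $\iota_s(y)$ by an edge labeled $s$. By Lemma 5.1, this graph is a tree, and $y\in O$ implies $-y\notin O$.

The trace of $w$ on the bottom takes the values $u_0,u_n\in O$. Apart from finitely many exceptions, a vertical line crosses the jumps of $w$ one at a time, and each jump that it crosses has nonzero rational speed. Hence all values of $w$ lie in $O$. It follows that $w$ has no stationary jump. So each jump of $w$ corresponds to an edge of the tree, labeled by its speed. On the lateral sides we have $w^4=(g^*)^4$, and therefore $w=g^*$. The fan $w^*$ has all these properties too.

Remove one edge of the tree, with label $s$, and let $\chi:O\to\{0,1\}$ be the indicator function of one of the two components. The functions $\chi(w)$ and $\chi(w^*)$ jump only across segments of speed $s$. So both are constant along almost every line of speed $s$, as in the two-gradient rigidity argument of Ball and James [16]. Followed backward in time, each such line reaches $\Gamma_-$, where $w=w^*$. Thus $\chi(w)=\chi(w^*)$ almost everywhere.

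These countably many functions $\chi$ separate the vertices of the tree. Hence $w=w^*$. $\square$

**Example 5.3.** Take $\Omega=(-1,1)\times(0,0.4)$ and $h=\delta$, as in Section 5.2 of [1]. Let $u_0=\log3$, which is transcendental by the Hermite–Lindemann theorem, and take the speeds $-1,\ -\frac12,\ 1$. Solving the three cubic equations gives
$$
u_0\approx1.099,\qquad u_1\approx-1.918,\qquad u_2\approx1.596,\qquad u_3\approx-0.027 .
$$
For $(u_L,u_R)=(u_0,u_3)$, the entropy solution $u$ is a single shock of speed about $0.324$.

The three speeds fall under case 2 of Theorem 4.3, so $N^*=6$ and $B^*<2$. Hence for every depth, every width $N\ge6$, every $B\ge2$, every $\alpha>0$ and every even rule, all minimizing families converge to the fan $w^*$. This includes the 2-10-10-1 network of [1]. The middle jump of $w^*$ is an expansion shock, and
$$
\|w^*-u\|_{0,\Omega}\,/\,\|u\|_{0,\Omega}\approx1.01 .
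$$
By Lemma 5.1, the true shock speed is irrational. So the loss tends to infinity along every family in $\mathcal M$ that converges to $u$.

For a given architecture, Theorem 5.2 covers an open set of data, so an error of this size also occurs for rational data. Letting the width grow does not restore convergence for generic data either.

To state this, fix a constructible speed $\sigma\in(0,1/T)$, and let
$$
\mathcal D=\{(u_L,u_R):\ -\sigma^{1/3}<u_R<0<u_L<\sigma^{1/3}\}.
$$
For a datum in $\mathcal D$, put $u_1=\iota_{-\sigma}(u_L)$ and $u_2=\iota_\sigma(u_R)$. The slope of a chord of $f$ increases strictly with each endpoint. This gives
$$
-2\sigma^{1/3}<u_1<u_R<u_L<u_2<2\sigma^{1/3}.
$$
It also shows that the speed $s_2$ of the jump from $u_1$ to $u_2$ lies in $(-\sigma,\sigma)$. So $u_L,u_1,u_2,u_R$ are the states of a non-entropy fan $w_\sigma$ with speeds $-\sigma,s_2,\sigma$.

**Corollary 5.4.** *Let $f$, $\lambda$ and the rule be as in Theorem 5.2. Fix $L\ge1$ and $B\ge2(4+\lambda\sigma)\sigma^{1/3}$. For every datum in a dense $G_\delta$ subset of $\mathcal D$, there are widths $N_j\to\infty$ such that every minimizing family in $\mathcal M(L,N_j,B)$ satisfies*
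$$
\limsup_{h\to0}\|v_h-w_\sigma\|_{0,\Omega}\le1/j .
$$

*Proof.* For fixed $u_L$, the speed $s_2$ is continuous and strictly decreasing in $u_R$. So the data with $u_L$ transcendental and $s_2$ constructible are dense in $\mathcal D$.

For each such datum, apply Theorem 5.2 with an integer width $N\ge\max\{j,N^*\}$ and $\varepsilon=1/(2j)$. Since $w_\sigma$ depends continuously on the datum in $L^2(\Omega)$, the stated inequality holds with this width on an open neighborhood of the datum. The union $G_j$ of these neighborhoods is open and dense. By Baire's theorem, $\bigcap_jG_j$ is the required set. $\square$

### 5.2. Inviscid Burgers' equation

For $f(u)=u^2/2$, the involutions $u\mapsto2s-u$ satisfy many relations, and the tree argument is not available. We compare the sizes of the losses instead.

**Theorem 5.5.** *Let $f(u)=u^2/2$, and let the rule be even. Let $(u_L,u_R)$ be a shock datum with speed $s=(u_L+u_R)/2$. Assume that $\lambda s$ is irrational and not a Liouville number, as holds for almost every datum. Fix $L\ge1$ and $B>(4+|\lambda s|)\max\{|u_L|,|u_R|\}$.*

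*Then for all sufficiently large $N$, every $L^2$ limit point of every minimizing family in $\mathcal M(L,N,B)$ has an expansion shock along some segment.*

*Proof.* Constants in this proof do not depend on $N$.

*Step 1: fans have small loss.* We show that
$$
\limsup_{h\to0}\ \inf_{\mathcal M}\mathcal L_h(\cdot\,;g)\le C\exp(-cN^{1/4}). \tag{5.1}
$$
Fix a small $\kappa>0$. Let $n$ be odd, let $k_1,\dots,k_n$ be the first $n$ odd primes, and let $\Pi\ge3^n$ be their product. Let $R$ be the smallest odd integer with $R\ge\hat nn/(\lambda\kappa)$. Let $\tau$ be a point of $\Pi^{-1}\mathbb Z$ nearest to $R\lambda s/\hat n$.

By partial fractions, $\tau\equiv\sum_i(-1)^{i-1}\tau_i \pmod 1$ for some $\tau_i\in k_i^{-1}\mathbb Z$. Add integers to the $\tau_i$ so that $0<\tau_{i+1}-\tau_i\le1$. Since $n$ is odd, adding one common integer to all of them makes the congruence an equality. Then $\tau_1\le\tau\le\tau_n$. So the increasing speeds
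$$
s_i=\frac{\hat n\tau_i}{\lambda R}
$$
lie within $\kappa$ of $s$, and they are nonzero for small $\kappa$. They are constructible, because $|\theta(s_i)|=Rk_i/D_i$ with $Rk_i$ odd and $D_i=k_i|\tau_i|\le CRk_i$.

Put $u_0=u_L$ and $u_i=2s_i-u_{i-1}$. The states with even index lie within $4\kappa$ of $u_L$, and those with odd index lie within $6\kappa$ of $u_R$. So for small $\kappa$ this is a fan with $B^*\le B$. Since $k_n\le Cn^2$, we have $N^*\le Cn^4$. Finally,
$$
|u_n-u_R|=2\Big|\frac{\hat n\tau}{\lambda R}-s\Big|\le C\,3^{-n}.
$$
Lemma 4.4 with $n\asymp N^{1/4}$ proves (5.1).

*Step 2: limits without expansion shocks have larger loss.* Let $w$ be a limit point with no expansion shock. Put $r=\operatorname{div}\mathbf f(w)$ and $\ell=\mathcal L_*(w;g)^{1/2}$. The number $\theta(s)$ is irrational and not a Liouville number. Hence, for some $A$,
$$
d:=\min\{1,\operatorname{dist}(s,\Sigma_P)\}\ge cP^{-A}.
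$$

By Theorem 4.1, the jumps of $w$ meet the line $x=st$ only at isolated points. So at all but finitely many jump points of $w$ or $u$, one function is continuous and the other has an entropy shock. Kružkov's entropy inequality [17] at those jumps, and the chain rule elsewhere, give
$$
\partial_t|w-u|+\partial_x\big[\operatorname{sgn}(w-u)\,(f(w)-f(u))\big]\le|r| .
$$
Integrating over $(-1,1)\times(0,t)$ yields
$$
\|w(\cdot,t)-u(\cdot,t)\|_{L^1(-1,1)}\le C\ell . \tag{5.2}
$$

Each of the at most $P$ jump lines of $w$ stays in the strip $|x-st|<\rho$ for a time at most $2\rho/d$. Take $\rho=c_0d/P$ with $c_0>0$ small. Then some parallelogram
$$
G=\{|x-st|<\rho,\ |t-t_0|<\rho\}\subset\Omega
$$
contains no jump of $w$.

Let $\varphi=\psi((x-st)/\rho)\,\psi((t-t_0)/\rho)$, where $0\le\psi\in C_c^\infty(-1,1)$ and $\psi(0)=1$. Put
$$
\mathcal E(v)=\int_\Omega\Big(\frac{v^2}2\varphi_t+\frac{v^3}3\varphi_x\Big).
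$$
For the shock $u$,
$$
\mathcal E(u)=\frac{(u_L-u_R)^3}{12}\int\varphi(st,t)\,dt\ge c\rho .
$$
Since $w$ is Lipschitz on $G$, we have $|\mathcal E(w)|=|\int wr\varphi|\le C\ell$. Since $|\nabla\varphi|\le C/\rho$ and $G$ has duration $2\rho$, (5.2) gives $|\mathcal E(u)-\mathcal E(w)|\le C\ell$. Hence $\ell\ge c\rho$, and by (3.1)
$$
\mathcal L_*(w;g)\ge c\,(N+1)^{-4L(A+1)} .
$$
For large $N$, this contradicts (5.1) and Lemma 3.1. $\square$

## 6. Discussion and Conclusion

With an even rule, the discrete divergence operator lets a network of fixed size carry a shock with zero residual on arbitrarily fine meshes. It does so only at special speeds. Minimization can then favor non-entropy solutions built from those speeds. Example 5.3 shows that the estimates of [1] cannot be improved to a convergence theorem under mesh refinement, whichever minimizer is chosen and however large the fixed network is. The same applies to the block space-time method of [1], whose first block is the problem studied here with a smaller $T$.

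The results are asymptotic. The limit $h\to0$ is taken first, with a fixed rule on uniform meshes, and we give no rate. They do not cover widths or quadrature rules that grow as $h\to0$, nonuniform or random meshes, or non-convex fluxes. They also concern global minimizers and near-minimizers. They do not predict what a particular optimizer finds on a particular mesh, and they do not contradict the computations in [1].

## 7. Appendix

### Proof of Theorem 4.1

The idea is to compare the quadratures of $f(v_h)$ on three vertical mesh lines. Conservation makes them vary linearly, while strict convexity of $f$ prevents this unless they do not vary at all.

We pass to subsequences without further mention, and write $r_h=\operatorname{div}_{\mathcal T}\mathbf f(v_h)$. Suppose that $w$ jumps across a segment of speed $s\notin\Sigma_P$. Then $s\neq0$, so the segment lies on a line $t=\gamma(x)$ with $\gamma'=1/s$.

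As in Lemma 3.1, the lines of $v_h$ converge, and $\gamma$ is one of the limits. Choose a compact interval $I$ over which the graph of $\gamma$ lies in $\Omega$ and meets no other limit line. Choose it so that the traces $w^+$ from above and $w^-$ from below differ throughout $I$.

Let $t=\gamma_j(x)$, $1\le j\le J\le P$, be the lines of $v_h$ that converge to $\gamma$. We may assume that the abscissas of their crossings converge in $[-\infty,\infty]$. After shrinking $I$ and relabeling, we have $\gamma_1\le\dots\le\gamma_J$ on $I$. Choose $\eta=\eta(h)\to0$ such that
$$
h+\max_j\max_I|\gamma_j-\gamma|=o(\eta),
$$
and put $\gamma_0=\gamma-\eta$ and $\gamma_{J+1}=\gamma+\eta$. The network $v_h$ is affine on each strip
$$
Z_j=\{x\in I,\ \gamma_j(x)\le t\le\gamma_{j+1}(x)\},\qquad0\le j\le J .
$$
Moreover, $v_h-w^-(x)\to0$ uniformly on $Z_0$, and $v_h-w^+(x)\to0$ uniformly on $Z_J$.

Let $Z$ be the union of the strips, and let $\omega_j\to0$ be the maximal height of $Z_j$. We may assume that each strip is either *thin*, meaning $\omega_j=O(h)$, or *thick*, meaning $\omega_j/h\to\infty$.

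*Step 1: thick strips carry no variation.* We claim that
$$
\omega_j\,\big|\nabla v_h|_{Z_j}\big|\to0\quad\text{for each thick strip.} \tag{7.1}
$$
Write $\omega=\omega_j$. The height of $Z_j$ is affine in $x$, so it is at least $\omega/2$ on one half $I'$ of $I$. Since $|v_h|\le B$, on $Z_j$ we have
$$
|\partial_tv_h|\le4B/\omega,\qquad|\partial_xv_h+\gamma_j'\,\partial_tv_h|\le2B/|I| .
$$
If (7.1) fails, we may therefore assume that $\omega\,\partial_tv_h\to\kappa\ne0$ and $\omega\,\partial_xv_h\to-\kappa/s$.

On a cell contained in $Z_j$, the oscillation of $v_h$ is $O(h/\omega)=o(1)$. The mean value theorem then gives, uniformly on such cells,
$$
\omega\,r_h=\kappa\big(1-f'(v_h)/s\big)+o(1).
$$
Take $x\in I'$ at distance more than $h$ from the ends of $I$. These cells cover the vertical section of $Z_j$ at $x$, apart from a length $O(h)$ at its ends. On the covered part, $v_h$ runs linearly through a subinterval of $[-B,B]$ of length at least $|\kappa|/3$.

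Since $f'$ is strictly increasing, the integral of $(1-f'/s)^2$ over such subintervals has a positive lower bound. Hence $\int r_h^2\,dt\ge c/\omega$ on each of these sections. Integration in $x$ contradicts the bound on the loss, and (7.1) follows.

*Step 2: choice of three vertical lines.* Put $\theta=\theta(s)$. Since $s\notin\Sigma_P$, there are integers $m\ge1$ and $k$ with
$$
0<\epsilon:=m\theta-k<\frac1{3P+2}.
$$
By the Cauchy–Schwarz inequality, $\int_Z|r_h|\le C\eta^{1/2}\to0$. The interval $I$ contains at least $c/h$ disjoint blocks of $(3P+2)m$ consecutive mesh columns. So one block $X=[x_h,\,x_h+(3P+2)mh]$ satisfies
$$
\int_{Z\cap(X\times\mathbb R)}|r_h|=o(h). \tag{7.2}
$$

The nodes on vertical mesh lines have $t\in\hat\delta(\mathbb Z+\nu)$, where $\nu=1/2$ for the midpoint rule and $\nu=0$ for the trapezoidal rule. Translation by $\mathbf e=(mh,k\hat\delta)$ preserves this lattice of nodes. Let $\mathbf z$ be a node on $x=x_h$, and let $l$ be real. The point $\mathbf z+l\mathbf e$ can lie on $\gamma_j$ only if
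$$
\gamma_j(x_h)/\hat\delta-\nu+l\,\big(mh\gamma_j'/\hat\delta-k\big)\in\mathbb Z .
$$
For $1\le j\le J$, the left side converges modulo $1$ to $\beta_j+l\epsilon$ for some $\beta_j$, uniformly for bounded $l$.

The $P+1$ closed arcs $[3i\epsilon,(3i+2)\epsilon]$, $0\le i\le P$, are disjoint in $\mathbb R/\mathbb Z$. One of them contains none of the points $-\beta_j$. For that $i$, replace $x_h$ by $x_h+3imh$. Then $[x_h,x_h+2mh]\subset X$. For small $h$, no segment $[\mathbf z,\mathbf z+2\mathbf e]$ starting at a node on $x=x_h$ meets any of $\gamma_1,\dots,\gamma_J$.

*Step 3: conservation.* Let $x_h\to\bar x\in I$. Put $[w]=w^+(\bar x)-w^-(\bar x)$ and $[f]=f(w^+(\bar x))-f(w^-(\bar x))$. By Lemma 3.1, $[f]=s[w]\ne0$.

Let $t_\pm$ be mesh times nearest to $\gamma(x_h)\pm\eta/2$. Let $\mathbf z$ range over the nodes on $\{x_h\}\times[t_-,t_+]$. Their quadrature weights are $\hat\delta c_{\mathbf z}$, with $c_{\mathbf z}\in\{\frac12,1\}$. Define
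$$
S_l=\sum_{\mathbf z}c_{\mathbf z}\,f\big(v_h(\mathbf z+l\mathbf e)\big),\qquad l=0,1,2 .
$$
The points $\mathbf z+l\mathbf e$ are shifted by $lk$ sub-intervals in time, and those near the two ends lie in $Z_0$ and $Z_J$. So the quadrature of $f(v_h)$ on $\{x_h+lmh\}\times[t_-,t_+]$ equals $\hat\delta\,(S_l-lk[f]+o(1))$.

Sum $|K|\,r_h|_K$ over the cells of $[x_h,x_h+lmh]\times[t_-,t_+]$. The interior edges cancel, and (7.2) gives
$$
\hat\delta\,\big(S_l-S_0-lk[f]\big)+lmh\,[w]=o(h).
$$
Since $h[w]=\theta\hat\delta\,[f]$, we obtain
$$
S_l-S_0\to-l\epsilon\,[f],\qquad l=1,2. \tag{7.3}
$$

*Step 4: convexity.* By Step 2, each segment $[\mathbf z,\mathbf z+2\mathbf e]$ lies in one strip. Thus $v_h(\mathbf z+l\mathbf e)=v_h(\mathbf z)+l\,d_{\mathbf z}$, where $d_{\mathbf z}=\nabla v_h(\mathbf z)\cdot\mathbf e$. By (7.3),
$$
\sum_{\mathbf z}c_{\mathbf z}\Big(f\big(v_h(\mathbf z)\big)-2f\big(v_h(\mathbf z)+d_{\mathbf z}\big)+f\big(v_h(\mathbf z)+2d_{\mathbf z}\big)\Big)=S_0-2S_1+S_2\to0 .
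$$
Every term is nonnegative, and all arguments lie in $[-B,B]$. Strict convexity and compactness give $\max_{\mathbf z}|d_{\mathbf z}|\to0$.

A thin strip contains $O(1)$ of the nodes $\mathbf z$, so it contributes $o(1)$ to $\sum|d_{\mathbf z}|$. A thick strip contains $O(\omega_j/h)$ of them, each with $|d_{\mathbf z}|\le Ch|\nabla v_h|$. By (7.1), it also contributes $o(1)$. Hence
$$
|S_1-S_0|\le C\sum_{\mathbf z}|d_{\mathbf z}|\to0 .
$$
This contradicts (7.3), because $\epsilon[f]\ne0$. $\square$

### Proof of Theorem 4.3

Put $M=\hat m=\hat n$, $a=\hat h$ and $b=|s|\hat\delta=|\lambda s|\,a$. Call $y=x-st$ the *phase* of a point. Let $H(y)=u_\pm$ for $\pm y>0$. By (2.2), $f(H)=sH+c_0$ for a constant $c_0$.

Let $\Phi$ be a primitive of $H$. For $c>0$ put
$$
H_c(y)=\frac{\Phi(y+c/2)-\Phi(y-c/2)}c,\qquad\Phi_c(y)=\frac{\Phi(y+c/2)+\Phi(y-c/2)}2 .
$$
Then $H_c$ is a ramp of width $c$, and
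$$
\frac c2\big(H_c(y)+H_c(y+c)\big)=\Phi_c(y+c)-\Phi_c(y),\qquad\Phi_c(y)-\Phi(y)=\frac{u_+-u_-}2\Big(\frac c2-|y|\Big)_+ . \tag{7.4}
$$
By the intermediate value theorem, choose $U(y)$ between $u_-$ and $u_+$ with $f(U(y))=sH_b(y)+c_0$. Take $U=H$ for $|y|\ge b/2$.

*Case 1.* Put $\mu=a/k$ and $\Lambda=D\max\{1,a/b\}$. Then $a=k\mu$, $b=MD\mu$ and $h=Mk\mu$. So the phases of all cell corners lie in $Y=M\mu\mathbb Z$. Since $Y$ has spacing $b/D$, any translate of $Y$ has at most $\Lambda+1\le2\Lambda$ points in the interval $|y|<\max\{a,b\}/2$.

We obtain $V$ from $H_a$ by changing its values at finitely many points of $\mu\mathbb Z$. Each change is made by adding a hat function of half-width $\mu/4$, which costs three break points.

*Midpoint rule.* Since $k$ is odd, the nodes on horizontal edges have phases in $\mu(\mathbb Z+\frac12)$. Since $M$ is even, the nodes on vertical edges have phases in $b/2+Y\subset\mu\mathbb Z$. Set $V=U$ on $b/2+Y$. This takes at most $2\Lambda$ hats and leaves $V=H_a$ at the horizontal nodes.

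On every sub-interval, the midpoint rule now returns the exact flux of the weak solution $H(x-st)$. So the discrete divergence vanishes.

*Trapezoidal rule.* The nodes on vertical edges have phases in $Y\subset2\mu\mathbb Z$. Put
$$
p=(U-H_a)\,\mathbf 1_Y,\qquad q=a^{-1}(\Phi_b-\Phi_a)\,\mathbf 1_Y ,
$$
and prescribe, for $y\in\mu\mathbb Z$,
$$
V(y)=H_a(y)+p(y)-\tfrac12\big(p(y-a)+p(y+a)\big)+q(y+a)-q(y-a).
$$
Both $p$ and $q$ vanish for $|y|\ge\max\{a,b\}/2$, so this takes at most $6\Lambda$ hats.

Since $a$ is an odd multiple of $\mu$, we have $V=H_a+p$ at even multiples of $\mu$. In particular, $V=U$ on $Y$. Consider a vertical edge whose lower end has phase $y$. By (7.4), the quadrature of $f(V)$ on it is
$$
c_0\delta+\Phi_b(y)-\Phi_b(y-s\delta). \tag{7.5}
$$
At an odd multiple $y$ of $\mu$, the definition of $V$ and (7.4) give
$$
a\Big(\tfrac12V(y-a)+V(y)+\tfrac12V(y+a)\Big)=(\Phi_a+aq)(y+a)-(\Phi_a+aq)(y-a).
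$$
A horizontal edge consists of $M/2$ such pairs of sub-intervals, and $\Phi_a+aq=\Phi_b$ on $Y$. So if the left end of the edge has phase $y$, the quadrature of $V$ on it is
$$
\Phi_b(y+h)-\Phi_b(y). \tag{7.6}
$$
The signed sum of (7.5) and (7.6) over the four edges of a cell is zero.

For both rules, $V$ has at most $2+18\Lambda\le20\Lambda$ break points, and $V=H$ for $|y|\ge2(a+b)$. We have $|U-H_a|\le|u_+-u_-|$. By (7.4), we also have $|q|\le\frac14|u_+-u_-|\,\big|1-|\lambda s|\big|$. These two bounds give $|V|\le(4+|\lambda s|)\max|u_\pm|$.

*Case 2.* Here $a=b$ or $a=2b$. Since $M$ is even, the corner phases lie in $a\mathbb Z\subset b\mathbb Z$. All node phases lie in the discrete set $\frac b2\mathbb Z$. We choose a steep ramp $V$ for which the quadrature on each edge equals the exact flux of a translate of $H(x-st)$.

For the midpoint rule, the line $y=0$ meets edges only at endpoints of sub-intervals. Any ramp equal to $H$ for $|y|\ge b/4$ works.

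For the trapezoidal rule, place the jump at $y=a/2$. This line cuts horizontal sub-intervals at their midpoints, where the rule is exact for a step. If $a=b$, the same holds for vertical sub-intervals, and any sufficiently steep ramp at $a/2$ works.

If $a=2b$, the line meets vertical edges at nodes that are not corners. Position the steep ramp so that $V(a/2)=U(0)$. Then $f(V)=\frac12(f(u_-)+f(u_+))$ at these nodes, and the rule is again exact. $\square$

### Proof of Lemma 5.1

Each $u_i$ is transcendental, because $u_{i-1}$ is algebraic over $\mathbb Q(u_i)$. Over a subfield of $\mathbb R$ containing $u$ and $s$, the cubic $p_s(u,\cdot)$ is irreducible unless its only real root lies in that field. Its discriminant is $-16\Delta_s(u)$, where
$$
\Delta_s(u)=(u^3-5s)^2+2s^2 .
$$
For real $s\ne0$, the polynomial $\Delta_s$ has six simple zeros, namely the solutions of $u^3=s(5\pm i\sqrt2)$. Their cubes are not real, and different values of $s$ give disjoint sets of zeros.

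We use induction on $n$. Let $n=1$, and suppose that $u_1\in\mathbb Q(u_0)$. Since $u_1$ is integral over $\mathbb Q[u_0]$, it is a polynomial in $u_0$. Then $u_0^2+u_1^2$ has degree at least two. This contradicts $(u_0+u_1)(u_0^2+u_1^2)=4s_1\ne0$.

Let $n\ge2$, put $F=\mathbb Q(u_1,\dots,u_{n-1})$, and suppose that $u_n\in F(u_0)$. Apply the induction hypothesis to the chain $u_1,\dots,u_n$ and to the reversed chain $u_{n-1},\dots,u_0$. It shows that $u_n$ and $u_0$ both have degree three over $F$. So they generate the same cubic extension, and the discriminants of their minimal polynomials differ by a square factor. Hence
$$
\Delta_{s_1}(u_1)\,\Delta_{s_n}(u_{n-1})\ \text{ is a nonzero square in }F. \tag{7.7}
$$

For $s\neq0$ and $x\in\mathbb C$, the cubic $p_s(x,\cdot)$ has at least one simple root. Indeed, a triple root would force $x^2=x^2/3$, and then $s=0$. Let $b_1$ be a zero of $\Delta_{s_1}$. For $2\le i\le n-1$, let $b_i$ be any simple root of $p_{s_i}(b_{i-1},\cdot)$.

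Embed $\mathbb Q(u_1)$ in the Laurent series field $\mathbb C((\tau))$ by $u_1\mapsto b_1+\tau$. For $2\le i\le n-1$, the induction hypothesis shows that $p_{s_i}(u_{i-1},\cdot)$ is irreducible over $\mathbb Q(u_1,\dots,u_{i-1})$. By Hensel's lemma, the embedding therefore extends step by step to $F$, sending each $u_i$ to a power series with constant term $b_i$.

The image of $\Delta_{s_1}(u_1)$ has order one. By (7.7), the image of $\Delta_{s_n}(u_{n-1})$ has odd order. Thus
$$
\Delta_{s_n}(b_{n-1})=0\quad\text{for every such choice of }b_1,\dots,b_{n-1}. \tag{7.8}
$$

If $n=2$, then $\Delta_{s_1}$ and $\Delta_{s_2}$ have a common zero, which contradicts $s_1\ne s_2$.

If $n\ge3$, fix $b_1,\dots,b_{n-2}$, and put $x=b_{n-2}$ and $s=s_{n-1}$. By (7.8), every simple root of $p_s(x,\cdot)$ is a zero of $\Delta_{s_n}$. We use the identity
$$
(y-x)\,p_s(x,y)=y^4-4sy-(x^4-4sx). \tag{7.9}
$$

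Suppose first that $p_s(x,\cdot)$ has three simple roots. Their cubes take at most two values, so two distinct roots $y_1,y_2$ have the same cube. By (7.9), $y_1(y_1^3-4s)=y_2(y_2^3-4s)$. Hence $y_1^3=4s$ is real, which is impossible for a zero of $\Delta_{s_n}$.

Otherwise, $p_s(x,\cdot)$ has a double root $c$ and a simple root $y_1\ne c$. Then $c$ is a multiple root of (7.9), so $c^3=s$, and (7.9) equals $(y-c)^2(y^2+2cy+3c^2)$. Hence $y_1=c(-1\pm i\sqrt2)$ and $y_1^3=s(5\pm i\sqrt2)$. So $y_1$ is a common zero of $\Delta_{s_{n-1}}$ and $\Delta_{s_n}$, which contradicts $s_{n-1}\ne s_n$. $\square$
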